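# A Quadratic Barrier for Hyperdimensional Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperdimensional (HD) computing stores a collection of items by combining their codewords one coordinate at a time. Dimension about $s\log m$ suffices to decode any one set of $s$ out of $m$ symbols, while the standard guarantee that *every* such set is decoded requires about $s^2\log m$. Nearly matching lower bounds were known for linear encoders and for Bloom filters. We prove that the quadratic dependence holds, up to logarithmic factors, for all element-wise architectures of low precision. The codebook, the bundling rule and the coordinate-wise similarity measure may all be arbitrary. For real-valued codewords under noise, the barrier persists even when the decoder combines arbitrary functions of many coordinates, and we locate the number of coordinates at which it disappears. The same bound separates one-pass learning by bundling from learning with retraining.

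## 1. Introduction

Hyperdimensional computing represents data by long vectors of low precision and manipulates them with element-wise operations (Kanerva, 2009). A collection is stored by *bundling* the codewords of its members, and it is queried by adding up a similarity over coordinates. No coordinate communicates with another until this final sum, which is what makes the model attractive in hardware and plausible in neural circuits.

Thomas, Dasgupta, and Rosing (2021) analyze such architectures through the incoherence of the codebook. For sets of $s$ symbols from an alphabet of size $m$, they give a *pointwise* guarantee in dimension $O(s\log m)$: any fixed set is decoded correctly with high probability. Their *uniform* guarantee, which covers all sets at once, requires dimension $O(s^2\log m)$, and they identify this as a serious practical restriction. A uniform guarantee is the relevant one when the data can depend on the codebook, for instance when it is chosen by an adversary.

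The quadratic dependence might be an artifact of bundling by addition and decoding by a dot product. A set can be described in $s\log m$ bits, and the literature offers many nonlinear alternatives, including majority votes, clipped counters and modular sums. We address three questions:

1. Can some other codebook, bundling rule or similarity measure give a uniform guarantee in nearly linear dimension?
2. How many coordinates must a decoder process jointly to do so?
3. Can a one-pass learning rule replace the retraining that is used in practice?

Our main result, Theorem 5, answers the first question negatively for codewords of low precision. If codeword entries take $q$ values and the scores have dynamic range $R$, then the dimension $d$ must satisfy

$$
dq=\Omega\!\left(\frac{s^2}{\log^2(1+2R)}\cdot\frac{\log m}{\log s}\right).
$$

Nothing is assumed about how a coordinate combines its inputs. The bound is tight up to logarithmic factors for every $2\le q\le s$.

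For the second question, consider bounded real codewords and Gaussian noise of variance $s$, which is comparable to the variance of a coordinate of the bundle. A vote of polynomial total weight among arbitrary functions of $s/\mathrm{polylog}(s)$ coordinates still needs nearly quadratic dimension (Theorem 10). A decoder that reads $O(s\log m)$ coordinates jointly needs only that many (Theorem 12).

For the third, every element-wise learning rule of low precision needs nearly quadratic dimension to fit all samples of size $s$, whereas perceptron retraining needs $O(s\log m)$ (Section 5).

## 2. Element-Wise Architectures

We first describe the class of architectures and the tasks that they must perform.

### 2.1 Encoding, Bundling and Scoring

**Definition 1 (Element-Wise Architecture).** An element-wise architecture assigns to each item $b$ a codeword $\phi(b)\in\Sigma^d$. It stores a sequence $(b_1,\dots,b_s)$ as the vector $z$ with coordinates

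$$
z_i=B_i\big(\phi_i(b_1),\dots,\phi_i(b_s)\big),
$$

and answers a query $x$ with the score

$$
F_x=\sum_{i=1}^d T_{x,i}(z_i).
$$

The $B_i$ are arbitrary functions, and the $T_{x,i}$ are arbitrary real-valued functions. The architecture is *$q$-ary* if $|\Sigma|=q\geq 2$.

The rule $B_i$ may depend on the order of its inputs and may use unlimited memory. Dot products and Hamming distances are special cases of the score. The query need not use the codebook that was used for storage.

### 2.2 Recall and Set Membership

Our basic task is to recall one bit attached to a stored key. There are $m$ keys. An *item* is a pair $(x,y)$ consisting of a key $x$ and a label $y\in\{\pm1\}$. A *list* is a sequence of $s$ items with distinct keys.

**Definition 2 (Correct Memory).** A memory is a family of real functions $F_x$ on lists, one for each key $x$. It is *correct with range $R$* if $|F_x|\le R$ on every list, and $yF_x\ge1$ on every list that contains $(x,y)$.

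The range measures the precision of the decoder, and only its logarithm enters our bounds. For example, suppose that the $T_{x,i}$ take integer values of magnitude at most $2^w$ and that the score always has the correct strict sign. Then we may take $R=2^wd$.

Set membership is at least as hard as recall. We say that an architecture *decodes sets with range $R$* if the following holds on every sequence of $s$ distinct symbols: each member scores at least $1$ more than each non-member, and no two scores differ by more than $R$. This permits a fixed threshold, a threshold that depends on the bundle, or selection of the top $s$ scores.

Given such an architecture on $2m$ symbols, name the symbols $(x,+1)$ and $(x,-1)$. The differences $F_{(x,+1)}-F_{(x,-1)}$ then form a correct element-wise memory with range $R$. Lower bounds for recall therefore apply to sets.

Throughout the lower bounds we assume $s\ge2$ and $m\ge2s^3$. We let $\kappa\ge1$ be the largest integer such that

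$$2s^{2\kappa+1}\le m,
$$

so that $\kappa=\Theta(\log m/\log s)$.

## 3. Storing Discrete Data

The score of an element-wise architecture can be a complicated function of the list. Its dependence on any *one* item, however, lies in a fixed space of low dimension. This is the only property that we use.

**Definition 3 (Rank).** A memory has *rank at most $D$* if there is a map $u$ from items to $\mathbb R^D$, with first coordinate identically $1$, that has the following property. For every key $x$, every position $j$, and every choice of items in the other positions, there is a $\theta\in\mathbb R^D$ such that

$$
\big|F_x(b_1,\dots,b_{j-1},b,b_{j+1},\dots,b_s)-\langle\theta,u(b)\rangle\big|\le\frac1{4s}
$$

for all items $b$ that complete the list.

### 3.1 A General Lower Bound

We need the fact that in a large family of vectors, most are short linear combinations of a few. The following result is essentially due to Barvinok (2014), and a proof is given in the appendix.

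**Lemma 4.** Let $X\ge1$ and $D\le\kappa X$. Every finite family of vectors $u(b)\in\mathbb R^D$ has a subfamily $\mathcal B$ of size less than $2(2eX)^\kappa$ such that each member $u(a)$ can be written as

$$
u(a)=\sum_{b\in\mathcal B}v_b\,u(b),\qquad \|v\|_1\le4\sqrt X.
$$

**Theorem 5.** Suppose that a memory of rank at most $D$ is correct with range $R$. Let $L=\ln(1+2R)$ and assume $s\ge12L$. Then

$$
D>\frac{\kappa s^2}{144L^2}.
$$

The idea is to fill the positions of the list independently at random. By changing the distribution in one position, we can imitate the removal of a small fraction of an item that is never present. Correctness forces each such change to multiply the expected score, after a shift, by a definite factor. Doing this in half the positions drives the score out of its range.

**Proof.** Put $X=(s/12L)^2\ge1$ and $\Lambda=4\sqrt X=s/(3L)$, and suppose that $D\le\kappa X$. Since $R\ge1$, we have $L>1$. Hence $2eX\le s^2$ and $1+\Lambda\le s$.

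*Choosing the items.* Apply Lemma 4 to all items to obtain $\mathcal B_1$, and discard every key that occurs in $\mathcal B_1$. Apply it to the remaining items to obtain $\mathcal B_2$, and continue up to $\mathcal B_s$. Fewer than $2s^{2\kappa+1}\le m$ keys are discarded, so some key $x$ survives. Both $u(x,+1)$ and $u(x,-1)$ are then short combinations of each $\mathcal B_j$.

Let $h=\lfloor s/2\rfloor$. Set $y_j=+1$ for $j\le h$ and $y_j=-1$ for $j>h$. Write

$$
u(x,y_j)=\sum_{b\in\mathcal B_j}v_{j,b}\,u(b),\qquad \|v_j\|_1\le\Lambda .
$$

Comparing first coordinates gives $\sum_bv_{j,b}=1$. Separating positive and negative coefficients, we obtain

$$
v_j=p_j\lambda_j^+-(p_j-1)\lambda_j^-,\qquad 1\le p_j\le\Lambda,
$$

where $\lambda_j^+$ and $\lambda_j^-$ are probability distributions on $\mathcal B_j$. If $p_j=1$, then $\lambda_j^-$ may be chosen arbitrarily.

*Changing one position.* Fix $j$, and fix items $b_k\in\mathcal B_k$ for all $k\ne j$. Let $f(b)$ be the value of $F_x$ when $b$ is placed in position $j$. The keys are distinct both for $b\in\mathcal B_j$ and for $b=(x,y_j)$, so $f$ is defined at these items. Definition 3 gives

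$$
\Big|f(x,y_j)-\sum_bv_{j,b}f(b)\Big|\le\frac{1+\Lambda}{4s}\le\frac14 .
$$

Correctness gives $y_jf(x,y_j)\ge1$. It follows that

$$
y_j\Big(p_j\,\mathbb E_{\lambda_j^+}f-(p_j-1)\,\mathbb E_{\lambda_j^-}f\Big)\ge\frac12. \tag{1}
$$

This holds for every choice of the other items, so it also holds after averaging over them.

*Changing many positions.* Draw the positions independently, with position $j$ drawn from $\lambda_j^+$. Suppose first that $\mathbb EF_x\le0$ under this distribution. For $0\le j\le h$, let

$$
M_j=\tfrac12-\mathbb E F_x,
$$

where now positions $1,\dots,j$ use $\lambda^-$ and the others use $\lambda^+$. Then $M_0\ge1/2$, and (1) becomes

$$
p_jM_{j-1}\le(p_j-1)M_j.
$$

If $M_{j-1}>0$, this forces $p_j>1$ and

$$
M_j\ge\frac{p_j}{p_j-1}M_{j-1}>e^{1/\Lambda}M_{j-1}.
$$

Since $h\ge s/3$, we have $h/\Lambda\ge L$. Thus $M_h>e^L/2=R+1/2$, which contradicts $|F_x|\le R$.

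If instead $\mathbb EF_x>0$ initially, the same argument applies to $-F_x$ and the positions $h+1,\dots,2h$. ∎

The lists used in the proof depend only on $u$. In the $q$-ary case below, $u$ depends only on the codebook, so one family of lists defeats every bundling rule and decoder built on that codebook.

### 3.2 Low-Precision Codewords

**Corollary 6.** Suppose that a $q$-ary element-wise architecture is a correct memory on $m$ keys, or decodes sets over $2m$ symbols, with range $R$. If $s\ge12\ln(1+2R)$, then

$$
dq>\frac{\kappa s^2}{144\ln^2(1+2R)}.
$$

**Proof.** When all positions but one are fixed, the score has the form $\sum_i f_i(\phi_i(b))$. It is therefore an exact linear combination of the constant $1$ and the indicators $\mathbf 1(\phi_i(b)=c)$, where $c$ ranges over $q-1$ of the elements of $\Sigma$. The rank is at most $1+d(q-1)\le dq$. ∎

Random tie-breaking and passive noise are also covered. Suppose that the law of $z_i$ depends only on the inputs to coordinate $i$, that $|F_x|\le R$, and that $yF_x\ge1$ with probability at least $1-1/(4R)$ for each stored item. Then $2\,\mathbb EF_x$ is a correct $q$-ary element-wise memory with range $2R$.

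We give three examples.

**Dense Binary Codewords.** Here $q=2$. The corollary applies to sums, majority votes, modular sums, counters that are clipped after every insertion, and counters that decay over time. With decoder weights of $O(\log d)$ bits, none of these improves on plain addition by more than logarithmic factors, whatever codebook is used.

**Sparse Binary Codewords.** A Bloom filter bundles by the coordinate-wise maximum. Let the score of $a$ be minus the number of its active coordinates that are missing from the bundle, so that $R\le d$. The corollary recovers the classical bound for superimposed codes up to a factor $O(\log^2d)$. It applies equally to counting filters.

**Structures.** A bound feature-value pair is an item with its own codeword. Since the codebook is arbitrary, the bound holds for every binding operator with $q$-ary output, for structures that contain $s$ out of $m$ possible features.

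### 3.3 A Matching Upper Bound

The standard incoherence argument shows that the product $dq$ is the right quantity.

**Theorem 7.** For every $2\le q\le s\le m$, some $q$-ary element-wise architecture of dimension $d=\lceil400s^2(\ln m)/q\rceil$ decodes sets over $m$ symbols with range $3$.

**Proof.** Draw the codewords uniformly from $\Sigma^d$. Let $\alpha(a,b)$ be the fraction of coordinates on which $\phi(a)$ and $\phi(b)$ agree. For $a\ne b$, Bernstein's inequality and $q\le s$ give

$$
\mathbb P\big(|\alpha(a,b)-1/q|>1/(8s)\big)\le2\exp\!\big(-dq/(134s^2)\big).
$$

By the union bound, there is a codebook for which none of these events occurs. For this codebook, the function $g=(\alpha-1/q)/(1-1/q)$ satisfies $g(a,a)=1$ and $|g(a,b)|\le1/(4s)$ for $a\neq b$.

Let each coordinate store the histogram of the values that it receives. Then $F_a=2\sum_{b\in S}g(a,b)$ is a valid score. It lies in $[3/2,5/2]$ for members and in $[-1/2,1/2]$ for non-members. ∎

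For constant $R\ge3$, the upper and lower bounds differ by a factor $O(\log s)$.

## 4. Real-Valued Codewords and Noise

A single exact real number can store an entire set, so a lower bound for real codewords needs some limit on precision. We impose one through additive white Gaussian noise. In this section the stored vector is

$$
z=\sum_j\phi(b_j)+\Delta,\qquad \Delta\sim\mathcal N(0,\sigma^2I_d). \tag{2}
$$

Noise makes every bounded decoder smooth on average.

**Lemma 8.** Let $P$ be an orthogonal projection, let $T$ be measurable with $|T|\le M$, and put $G(z)=\mathbb E\,T(P(z+\Delta))$. For all $z,w\in\mathbb R^d$, all $t\in\mathbb R$ and all integers $r\ge0$,

$$
\Big|\frac{d^r}{dt^r}G(z+tw)\Big|\le M\Big(\frac{\|Pw\|_2}{\sigma}\Big)^r\sqrt{r!}\,.
$$

**Proof.** We may assume $t=0$ and $Pw\neq0$. Let $\beta=\|Pw\|_2/\sigma$ and $\xi=\langle Pw,\Delta\rangle/(\sigma^2\beta)$, which is a standard Gaussian. Shifting the Gaussian density gives

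$$
G(z+tw)=\mathbb E\Big[T(P(z+\Delta))\,e^{t\beta\xi-t^2\beta^2/2}\Big].
$$

The $r$th derivative of the exponential at zero is $\beta^r\mathrm{He}_r(\xi)$, where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_r(\xi)^2=r!$. The claim follows from the Cauchy–Schwarz inequality. ∎

### 4.1 Element-Wise Decoders

**Corollary 9.** Let the codewords lie in $[-1,1]^d$, and store lists by (2). Let $F_x=\sum_iT_{x,i}(z_i)$, where the $T_{x,i}$ are measurable and $\sum_i\|T_{x,i}\|_\infty\le W$ for some $W\ge1$. Suppose that $yF_x\ge1$ with probability at least $1-1/(4W)$ whenever $(x,y)$ is stored. Put

$$
r=\big\lceil\max\{11/\sigma^2,\ \log_2(8sW)\}\big\rceil.
$$

If $s\ge12\ln(1+4W)$, then

$$
d>\frac{\kappa s^2}{144\,r\ln^2(1+4W)}.
$$

**Proof.** The memory $2\,\mathbb EF_x$ is correct with range $2W$. Fix all positions but one, and expand its $i$th summand to degree $r-1$ in $\phi_i(b)$. By Lemma 8, the total remainder is at most

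$$
\frac{2W}{\sigma^r\sqrt{r!}}\le2W\Big(\frac e{r\sigma^2}\Big)^{r/2}\le2W\,2^{-r}\le\frac1{4s}.
$$

The features $1$ and $\phi_i(b)^k$ for $1\le k<r$ thus show that the rank is at most $dr$. Now apply Theorem 5. ∎

### 4.2 Decoders That Read Many Coordinates

We next allow the decoder to be a vote among any number of *units*. Each unit applies an arbitrary function to a projection of the bundle, such as a window of $k$ coordinates. A unit might be a decision tree or a deep network.

The rank of such a decoder can be far larger than $d$, so we need a different argument. It uses repeated symbols, and we therefore consider multisets. These arise whenever a stream is bundled without removing duplicates. The usual incoherence guarantee holds for them without change.

**Theorem 10.** Let $\phi$ map $m$ symbols to arbitrary vectors in $\mathbb R^d$, and store multisets by (2). Let the scores be finite sums

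$$
F_a(z)=\sum_jT_{a,j}(P_{a,j}z),\qquad \sum_j\|T_{a,j}\|_\infty\le W,
$$

where $W\ge1$, the $T_{a,j}$ are measurable, and the $P_{a,j}$ are orthogonal projections. Suppose that for every multiset $S$ of size at most $s$, every $a\in S$ and every $a'\notin S$,

$$
\mathbb P\big(F_a(z)-F_{a'}(z)\ge1\big)\ge1-\frac1{8W}.
$$

Put $\ell=\lceil\log_2(16sW)\rceil$. If $s\ge200\ell^3$ and $\|P_{a,j}\phi(b)\|_2\le\sigma/(4\ell^2)$ for all $a,j,b$, then

$$
d>\frac{\kappa s^2}{(200\ell^2)^2}.
$$

For codewords in $[-1,1]^d$, the condition on the projections holds whenever each unit reads at most $\sigma^2/(16\ell^4)$ coordinates.

**Proof.** Put $X=(s/200\ell^2)^2\ge1$ and $\Lambda=4\sqrt X=s/(50\ell^2)$, and suppose that $d\le\kappa X$. Apply Lemma 4 to the codewords. Since $|\mathcal B|<2s^{2\kappa}\le m/2$, we may choose distinct symbols $a,a'\notin\mathcal B$ and write

$$
\phi(a)-\phi(a')=\sum_{b\in\mathcal B}v_b\phi(b),\qquad\|v\|_1\le2\Lambda. \tag{3}
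$$

Let $G(z)=\mathbb E[F_a(z+\Delta)-F_{a'}(z+\Delta)]$. This function is smooth, its gradient is bounded, and $|G|\le2W$. At the noiseless bundle of a multiset of size at most $s$, we have $G\ge1/2$ if the multiset contains $a$ but not $a'$, and $G\le-1/2$ in the reverse case. We will construct random multisets of these two kinds on which $G$ has nearly the same mean.

*Derivatives from repetitions.* Let $J=2\ell^2$, and let $p$ be a polynomial of degree at most $\ell$. Markov's inequality for polynomials states that $\max|p'|\le(2\ell^2/J)\max|p|$ on $[0,J]$. Every point of this interval is within $1/2$ of an integer, so

$$
\max_{[0,J]}|p'|\le\max_{[0,J]}|p|\le\max_{k=0,\dots,J}|p(k)|+\tfrac12\max_{[0,J]}|p'|.
$$

Thus $|p'(0)|\le2\max_k|p(k)|$. By duality, there are numbers $c_0,\dots,c_J$ with $\sum_k|c_k|\le2$ such that $p'(0)=\sum_kc_kp(k)$ for every such $p$. In particular, $\sum_kc_k=0$.

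By Lemma 8, the function $t\mapsto G(z+t\phi(b))$ differs on $[0,J]$ from its Taylor polynomial of degree $\ell$ by at most

$$
2W\Big(\frac J{4\ell^2}\Big)^{\ell+1}=W2^{-\ell}.
$$

Consequently, for all $z$ and $b$,

$$
\Big|\sum_{k=1}^Jc_k\big(G(z+k\phi(b))-G(z)\big)-\langle\nabla G(z),\phi(b)\rangle\Big|\le2W2^{-\ell}. \tag{4}
$$

*Exchanging $a$ for $a'$.* Put $w_{b,k}=v_bc_k$ for $b\in\mathcal B$ and $1\le k\le J$, so that $\sum|w_{b,k}|\le4\Lambda$. For $t\in[0,1]$, let $N_{b,k}(t)$ be independent Poisson variables with means $|w_{b,k}|+tw_{b,k}\ge0$. Define

$$
Z_t=(1-t)\phi(a)+t\phi(a')+\sum_{b,k}kN_{b,k}(t)\,\phi(b),\qquad H(t)=\mathbb E\,G(Z_t).
$$

If $N$ is Poisson and $f$ is bounded, the derivative of $\mathbb Ef(N)$ with respect to the mean of $N$ is $\mathbb E[f(N+1)-f(N)]$. Therefore

$$
H'(t)=\mathbb E\Big[\sum_{b,k}w_{b,k}\big(G(Z_t+k\phi(b))-G(Z_t)\big)-\langle\nabla G(Z_t),\phi(a)-\phi(a')\rangle\Big].
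$$

By (3) and (4),

$$
|H'(t)|\le4\Lambda W2^{-\ell}\le\frac{\Lambda}{4s}<\frac12. \tag{5}
$$

*The endpoints.* The vector $Z_0$ is the noiseless bundle of a multiset that contains $a$ and not $a'$. The reverse holds for $Z_1$. In each case the multiset has size at most $1+JN$, where $N=\sum N_{b,k}$ is Poisson with mean at most $8\Lambda$. A Chernoff bound gives

$$
\mathbb P(N\ge14\Lambda+\ell)\le e^{8\Lambda(e-1)-14\Lambda-\ell}\le e^{-\ell}.
$$

Outside this event, the size is at most $1+0.56s+2\ell^3\le s$. Hence

$$
H(0)\ge\tfrac12-(\tfrac12+2W)e^{-\ell}\ge\tfrac14,
$$

and similarly $H(1)\le-1/4$. This contradicts (5). ∎

### 4.3 Decoders That Read Every Coordinate

The restriction on the units is nearly sharp when $\sigma^2=s$. To see this, we use a standard property of random matrices, which is proved in the appendix. Let $\Phi$ be the $d\times m$ matrix whose columns are the codewords. From here on, $C$ denotes a sufficiently large absolute constant.

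**Lemma 11.** Draw the codewords independently and uniformly from $\{\pm1\}^d$, with $d\ge Cs\ln m$. With probability at least $0.99$,

$$
\frac1d\|\Phi v\|_1\ge\frac12\|v\|_2\quad\text{for all $v$ with }\|v\|_1\le8\sqrt s\,\|v\|_2. \tag{6}
$$

**Theorem 12.** Suppose that (6) holds and $d\ge C\sigma^2\ln m$. Then every multiset of size at most $s$ is recovered from (2), with probability at least $7/8$, by choosing the nearest noiseless bundle of such a multiset.

**Proof.** Let $v$ be the difference between the multiplicity vectors of a competing multiset and the true one. It has at most $2s$ nonzero entries, so (6) gives $\|\Phi v\|_2^2\ge d\|v\|_2^2/4$. The competitor is at least as near as the truth with probability at most $\exp(-\|\Phi v\|_2^2/8\sigma^2)$.

There are at most $(2m+1)^j$ integer vectors with $\|v\|_2^2=j$. The probability of error is thus at most

$$
\sum_{j\ge1}(2m+1)^je^{-dj/32\sigma^2}\le\frac18 .
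$$

∎

This decoder has the form in Theorem 10, with $W=1$ and one unit per query. Take $\sigma^2=s$ and $W$ polynomial in $s$. Then units that read $s/\mathrm{polylog}(s)$ coordinates require $d\ge s^2\log m/\mathrm{polylog}(s)$, whereas units that read $O(s\log m)$ coordinates permit $d=O(s\log m)$.

### 4.4 Discussion and Comparison with Prior Work

Capacity analyses in HD computing have mainly concerned random codebooks and particular bundling rules (Frady, Kleyko, & Sommer, 2018; Thomas et al., 2021; Clarkson, Ubaru, & Yang, 2023). They do not exclude better architectures.

Two lines of work give lower bounds for arbitrary codebooks. For linear encoders and decoders, the bound of Alon (2003) on the rank of perturbed identity matrices leads to $\Omega(s^2\log m/\log s)$. It was applied to deterministic sketching by Nelson, Nguyen, and Woodruff (2014), and to features stored in superposition by Garg, Kleinberg, and Peng (2026). The latter is the closest result to ours. It permits a bias and an activation function after a linear probe, but the representation remains linear and no nonlinearity is applied to its coordinates. For bundling by the coordinate-wise maximum, the same order follows from the theory of superimposed codes (D'yachkov & Rykov, 1982; Füredi, 1996).

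The first argument relies on interference adding linearly, and the second on a coordinate staying set once it has been set. Theorem 5 needs neither property. To our knowledge, it gives the first nearly quadratic bound for arbitrary element-wise bundling and scoring, and Theorem 10 gives the first for arbitrary codebooks with wide nonlinear units.

Several of our tools are borrowed. The proof of Lemma 4 combines Barvinok's tensor powers with the determinant exchange argument of Bhaskara, Mahabadi, and Vakilian (2023). The discrete Markov inequality in Theorem 10 goes back to Ehlich and Zeller (1964) and Rivlin and Cheney (1966). Matching moments of Poisson models is a familiar device in statistical lower bounds (Wu & Yang, 2016). The upper bounds in Theorems 7, 12 and 14 use standard methods, and we include them to show where the lower bounds are sharp.

## 5. Learning on HD Representations

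HD classifiers are commonly built in two stages. The training examples are first bundled into class prototypes, and the prototypes are then corrected by perceptron updates. Our results show that the second stage cannot be replaced by a better choice of the first.

### 5.1 Learning by Bundling

Consider a domain of $m$ points and any encoder $\phi$ into $\Sigma^d$, with $|\Sigma|=q$. We call a learner *local* if, on seeing an example $(x,y)$, it updates coordinate $i$ using only $\phi_i(x)$, the label $y$, and the previous state of that coordinate. It predicts using the sign of $F_x=\sum_iT_{x,i}(z_i)$.

This includes unnormalized and binarized prototypes. It also includes Hebbian rules in which each synapse has arbitrarily many hidden states.

**Corollary 13.** Suppose that a local learner fits every labeled sample of $s$ distinct points, with $yF_x\ge1$ on the sample and $|F_x|\le R$ on the whole domain. If $s\ge12\ln(1+2R)$, then

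$$
dq>\frac{\kappa s^2}{288\ln^2(1+2R)}.
$$

**Proof.** The learner is a correct element-wise memory whose codeword entries $(\phi_i(x),y)$ take $2q$ values. Apply Corollary 6. ∎

Because the functions $B_i$ are arbitrary, the bound also holds when each coordinate makes several passes over its own inputs.

### 5.2 Learning with Feedback

The perceptron is not local, since it tells every coordinate whether the current prediction is wrong. This one bit of feedback is enough for nearly linear dimension. Bundling that is not element-wise also gives uniform set decoding in that dimension, with the usual codebook and decoder. The argument is a variant of the dual certificates of Candès and Tao (2005). Related representations of sets were given by Buhrman, Miltersen, Radhakrishnan, and Venkatesh (2002).

**Theorem 14.** Suppose that a codebook in $\{\pm1\}^d$ satisfies (6), with $d\ge Cs\ln m$. Let $\gamma=1/(2\sqrt s)$.

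1. The perceptron fits every labeled sample of at most $s$ distinct points after at most $6s$ mistakes.
2. Every set $S$ of at most $s$ symbols has a representation $z\in\{\pm1\}^d$ such that $\langle\phi(a),z\rangle\ge\gamma d/2$ if and only if $a\in S$. This remains true after fewer than $d/(16\sqrt s)$ coordinates are flipped adversarially.

**Proof.** Let $t\in\{0,\pm1\}^m$ have at most $s$ nonzero entries. The compact convex set

$$
K=\frac1d\Phi^{\mathsf T}[-1,1]^d+\frac\gamma8[-1,1]^m
$$

has support function $\|\Phi v\|_1/d+\gamma\|v\|_1/8$. This is at least $\|v\|_2/2$ for every $v$: if $\|v\|_1\le8\sqrt s\|v\|_2$ we use (6), and otherwise the second term suffices. Since $\langle\gamma t,v\rangle\le\|v\|_2/2$, it follows that $\gamma t\in K$. Thus some $w\in[-1,1]^d$ satisfies

$$
|\langle\phi(a),w\rangle-\gamma d\,t_a|\le\gamma d/8\quad\text{for all }a.
$$

For the first claim, let $t$ record the labels. Each example has $t_a\langle\phi(a),w\rangle\ge7\gamma d/8$, while $\|\phi(a)\|_2\|w\|_2\le d$. The perceptron mistake bound is the square of the ratio of the second quantity to the first, which is at most $(8/7\gamma)^2\le6s$.

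For the second claim, let $t$ be the indicator of $S$, and draw independent signs $z_i$ with means $w_i$. By Hoeffding's inequality, the probability that $|\langle\phi(a),z-w\rangle|>\gamma d/8$ for some $a$ is at most $2me^{-d/512s}<1$. Some $z$ therefore gives every member a score of at least $3\gamma d/4$ and every non-member a score of at most $\gamma d/4$. Flipping fewer than $\gamma d/8$ coordinates changes each score by less than $\gamma d/4$. ∎

## 6. Conclusion

Up to logarithmic factors, an element-wise architecture with $d$ coordinates, binary codewords and a decoder of logarithmic precision can store only $\sqrt d$ items with a uniform guarantee. Random codewords with addition already attain this. A substantial improvement requires coordinates to interact, or else requires much higher precision.

Three questions remain open here. We have not closed the factor $\log s$ between the bounds, which is already open for linear encoders, and we do not know whether the dependence on $R$ is necessary. Our bounds do not address noiseless architectures whose codeword entries are precise enough to identify an item. Finally, Theorem 10 uses repeated symbols, and it would be interesting to know how much wide units can gain when the input is promised to be a set.

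## Appendix A. Proofs of Selected Results

### A.1 Proof of Lemma 4

Let $V$ be the span of the tensors $u(b)^{\otimes\kappa}$. These tensors are symmetric, so the dimension $n$ of $V$ satisfies

$$
n\le\binom{D+\kappa-1}{\kappa}\le\Big(\frac{e(D+\kappa)}\kappa\Big)^\kappa\le(2eX)^\kappa.
$$

The case $n=0$ is trivial. Otherwise, let $M=2n-1$. Choose $w_1,\dots,w_M$ from these tensors, with repetition allowed, to maximize the determinant of $A=\sum_iw_iw_i^{\mathsf T}$ on $V$. The maximum is positive because $M\ge n$. Let $\mathcal B$ be the corresponding subfamily.

Fix $w=u(a)^{\otimes\kappa}$ and put $\tau=w^{\mathsf T}A^{-1}w$. Replacing $w_i$ by $w$ multiplies the determinant by

$$
(1-w_i^{\mathsf T}A^{-1}w_i)(1+\tau)+(w_i^{\mathsf T}A^{-1}w)^2,
$$

which is at most $1$ by maximality. Summing over $i$ gives $(M-n)(1+\tau)+\tau\le M$, and hence $\tau\le1$.

By the Cauchy–Schwarz inequality, $\langle\Theta,w\rangle^2\le\tau\sum_i\langle\Theta,w_i\rangle^2$ for every tensor $\Theta$. Taking $\Theta=\theta^{\otimes\kappa}$ yields

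$$
|\langle\theta,u(a)\rangle|\le M^{1/(2\kappa)}\max_{b\in\mathcal B}|\langle\theta,u(b)\rangle|\qquad\text{for all }\theta\in\mathbb R^D.
$$

Here $M^{1/(2\kappa)}\le\sqrt{4eX}\le4\sqrt X$. By the separating hyperplane theorem, $u(a)$ lies in $4\sqrt X$ times the convex hull of $\{\pm u(b):b\in\mathcal B\}$. ∎

### A.2 Proof of Lemma 11

Let $r_1,\dots,r_d$ be the rows of $\Phi$, and let $U=\{v:\|v\|_2\le1,\ \|v\|_1\le8\sqrt s\}$. Define

$$
Z=\sup_{v\in U}\Big(\mathbb E|\langle r_1,v\rangle|-\frac1d\sum_i|\langle r_i,v\rangle|\Big)\ge0.
$$

Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction inequality give

$$
\mathbb EZ\le\frac2d\,\mathbb E\sup_{v\in U}\Big\langle\sum_i\varepsilon_ir_i,v\Big\rangle\le\frac{16\sqrt s}d\,\mathbb E\Big\|\sum_i\varepsilon_ir_i\Big\|_\infty\le16\sqrt{\frac{2s\ln(2m)}d}.
$$

For large $C$, it follows that $Z\le0.07$ with probability at least $0.99$.

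For a unit vector $v$, the variable $\langle r_1,v\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality then gives $\mathbb E|\langle r_1,v\rangle|\ge1/\sqrt3>0.57$. This proves (6) for unit vectors, and the general case follows by scaling. ∎

## References

Alon, N. (2003). Problems and results in extremal combinatorics, I. *Discrete Mathematics*, 273.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*.

Bhaskara, A., Mahabadi, S., & Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. In *NeurIPS*.

Buhrman, H., Miltersen, P. B., Radhakrishnan, J., & Venkatesh, S. (2002). Are bitvectors optimal? *SIAM Journal on Computing*, 31.

Candès, E., & Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51.

Clarkson, K., Ubaru, S., & Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

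D'yachkov, A., & Rykov, V. (1982). Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii*, 18.

Ehlich, H., & Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86.

Frady, E. P., Kleyko, D., & Sommer, F. (2018). A theory of sequence indexing and working memory in recurrent neural networks. *Neural Computation*, 30.

Füredi, Z. (1996). On $r$-cover-free families. *Journal of Combinatorial Theory, Series A*, 73.

Garg, N., Kleinberg, J., & Peng, K. (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

Kanerva, P. (2009). Hyperdimensional computing: An introduction to computing in distributed representation with high-dimensional random vectors. *Cognitive Computation*, 1.

Nelson, J., Nguyen, H., & Woodruff, D. (2014). On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 441.

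Rivlin, T., & Cheney, E. (1966). A comparison of uniform approximations on an interval and a finite subset thereof. *SIAM Journal on Numerical Analysis*, 3.

Thomas, A., Dasgupta, S., & Rosing, T. (2021). A theoretical perspective on hyperdimensional computing. *Journal of Artificial Intelligence Research*, 72.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.
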